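# A Short Proof of Fast Approximate Weighted Matroid Intersection

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit maximum weight matroid intersection with independence oracles. Let $n$ be the number of elements and $k$ the size of a largest common independent set. Chekuri and Quanrud showed that a $(1-\epsilon)$-approximation can be computed with $O(nk\log^2(1/\epsilon)/\epsilon^2)$ independence queries and arithmetic operations. Their proof combines scaling, weight-induced matroids and Cunningham's augmenting path algorithm.

We give a short, self-contained proof of their theorem with the better bound $O(nk/\epsilon)$. The algorithm is Fleiner's deferred acceptance procedure run on parallel copies of the elements, and is a version of a recent auction of Huang and Kobayashi. Its approximation ratio and its running time both follow from elementary properties of the greedy algorithm in a single matroid.

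## 1 Introduction

A *matroid* $\mathcal M=(\mathcal N,\mathcal I)$ is a finite set $\mathcal N$ together with a nonempty family $\mathcal I$ of *independent* subsets. The family is closed under taking subsets, and whenever $A,B\in\mathcal I$ and $|A|<|B|$, some $e\in B\setminus A$ has $A+e\in\mathcal I$. In *weighted matroid intersection* we are given matroids $\mathcal M_1=(\mathcal N,\mathcal I_1)$ and $\mathcal M_2=(\mathcal N,\mathcal I_2)$ and weights $w:\mathcal N\to\mathbb R$, and we seek a heaviest set in $\mathcal I_1\cap\mathcal I_2$.

Write $n=|\mathcal N|$ and $k=\max\{|S|:S\in\mathcal I_1\cap\mathcal I_2\}$, and assume $k\ge1$. The matroids are accessed by *independence queries*, each of which asks whether one set is independent in one matroid. Arithmetic operations have unit cost and include rounding down, which is also used in [CQ16].

Edmonds [Edm70] showed that the problem is solvable in polynomial time, and Frank [Fra81] gave an algorithm based on splitting the weights between the two matroids. See [Sch03, Chapter 41] for the classical results and [EN26] for recent progress on exact algorithms. Fast approximations for the weighted problem were first obtained by Huang, Kakimura and Kamiyama [HKK19]. Chekuri and Quanrud [CQ16, Theorem 1.1] then achieved a ratio of $1-\epsilon$ with $O(nk\log^2(1/\epsilon)/\epsilon^2)$ queries and arithmetic operations. We prove their theorem in the following stronger form.

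**THEOREM 1.1.** *Given independence oracles for $\mathcal M_1$ and $\mathcal M_2$, weights $w:\mathcal N\to\mathbb R$, and $\epsilon\in(0,1)$, a deterministic algorithm finds a common independent set of at least $1-\epsilon$ times the maximum weight, using $O(nk/\epsilon)$ independence queries and arithmetic operations.*

### 1.1 Main techniques and related work

We replace each element by $O(1/\epsilon)$ parallel copies, each of which divides the element's weight between the two matroids in a different proportion. After that, no weight ever changes. The first matroid proposes its greedy base. The second rejects a copy that its own greedy algorithm would skip, and the first repairs its base. This repeats until nothing is rejected.

A single repair may scan almost the whole sorted list of copies. However, the replacement always lies to the right of the rejected copy. If we picture the base as $O(k)$ tokens on the list, then every step of a scan moves one token one place to the right. All the scans together therefore take $O(nk/\epsilon)$ steps.

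The process of proposals and rejections is not new. It is Fleiner's extension [Fle03] of the Gale–Shapley algorithm [GS62] to matroids, and Lemma 2.2(a) is the monotonicity property on which his argument rests. Deferred acceptance over a discrete set of prices goes back to [CK81, KC82]; see also [HM05]. Fleiner's algorithm is run on parallel copies in [CKY22], for a different objective. For bipartite matching, Zheng and Henzinger [ZH23] use multiplicative price steps together with an initial bucket sort. Auctions for matroid intersection appear in [FZ95, SI95, BT25].

The closest work is that of Huang and Kobayashi [HK26]. They connect auctions to Fleiner's framework, and obtain a $(1-\epsilon)$-approximation for the weighted problem with $O(n\log n/\epsilon)$ queries to the stronger *rank* oracle. Our algorithm is essentially their auction with the possible prices listed in advance. They use the rank oracle to find the next element to propose. Replacing that step by a fresh scan gives $O(n^2/\epsilon)$ independence queries, which does not yield the theorem of [CQ16]. Terao [Ter26] builds on their work to obtain $O(n\log^2 n/\epsilon^2)$ independence queries, a bound that is better than ours for large $k$ and worse for small $k$. Other approaches use random sparsification [Qua24] or a reduction to the unweighted problem [DG26].

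What we add is the amortized scan and a shorter analysis. The invariants in [HK26, Section 3.2] are carried through price changes by simultaneous base exchange and an induction with circuit elimination. The analysis in [Ter26] uses implicit prices, geometrically rounded utilities, and a recurrence for an upper bound on the optimum. With fixed weights, each of our two invariants takes a few lines, and the running time is a telescoping sum. We use no result about matroid intersection or stable matchings.

### 1.2 Paper organization

Section 2 proves the facts we need about the greedy algorithm. Section 3 introduces the copies and a sufficient condition for near-optimality. Section 4 presents the algorithm `reject-and-repair` and proves Theorem 1.1.

## 2 Preliminaries

In a matroid, a *base* of a set $S$ is a maximal independent subset of $S$. All bases of $S$ have the same size, called the *rank* of $S$. The set $S$ *spans* $x$ if $S+x$ has the same rank as $S$. A base of $S$ spans exactly the elements that $S$ spans, and enlarging a set can only enlarge its span.

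Fix a linear order on the ground set. The *greedy algorithm* on $S$ scans $S$ in this order, and keeps an element whenever the kept set remains independent. Let $G(S)$ denote its output.

**LEMMA 2.1.** (see [Edm71])

*(a) $G(S)$ is a base of $S$. An element $x\in S$ lies in $G(S)$ if and only if the elements of $S$ before $x$ do not span it.*

*(b) If weights $c\ge0$ are nonincreasing along the order, then $c(A)\le c(G(S))$ for every independent $A\subseteq S$.*

*Proof.* The elements kept from any prefix of $S$ form a maximal independent subset of that prefix, which gives (a). For each $t\ge0$, the set $S_t=\{x\in S:c(x)>t\}$ is a prefix of $S$, so $|A\cap S_t|\le|G(S)\cap S_t|$. Integrating over $t$ gives (b). ■

**LEMMA 2.2.**

*(a) If $S\subseteq T$, then $G(T)\cap S\subseteq G(S)$.*

*(b) If $y\in G(S)$, then $G(S-y)$ consists of $G(S)-y$ and at most one further element, which comes after $y$.*

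*Proof.* An element that is not spanned by its predecessors in $T$ is not spanned by its predecessors in $S$, so (a) follows from Lemma 2.1(a).

By (a), $G(S)-y\subseteq G(S-y)$. There is at most one further element, since the rank of $S-y$ is at most $|G(S)|$. That element comes after $y$, since the runs on $S$ and $S-y$ agree before $y$. ■

## 3 Matroids on split weights

Suppose $w\ge0$, and fix an integer $\ell\ge1$. Replace each $e\in\mathcal N$ by *copies* $e_0,\dots,e_\ell$, with weights

$$w_1(e_i)=\Big(1-\frac i\ell\Big)w(e),\qquad w_2(e_i)=\frac i\ell\,w(e).$$

Let $E$ be the set of all $m=n(\ell+1)$ copies. For $j=1,2$, call a subset of $E$ *$j$-independent* if its members are copies of distinct elements and those elements form a set in $\mathcal I_j$. The $j$-independent sets inherit the matroid axioms from $\mathcal M_j$, and the rank is unchanged.

Number the copies $1,\dots,m$ in nonincreasing order of $w_1$, and identify each copy with its number. Let $G_1$ be the greedy algorithm for 1-independence in this order. Let $G_2$ be the greedy algorithm for 2-independence in nonincreasing order of $w_2$, with ties broken by number.

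The next lemma is an approximate form of Frank's weight-splitting criterion [Fra81].

**LEMMA 3.1.** *Let $I,D\subseteq E$ satisfy $G_1(E\setminus D)\subseteq I$ and $G_2(I\cup D)\subseteq I$. Then for every $J\in\mathcal I_1\cap\mathcal I_2$,*

$$w_1(I)+w_2(I)\ge(1-1/\ell)\,w(J).$$

*Proof.* We build sets $J_1\subseteq E\setminus D$ and $J_2\subseteq D$ by treating each $e\in J$ as follows.

- If $e_0\notin D$, put $e_0$ in $J_1$. Here $w_1(e_0)=w(e)$.
- Otherwise, if $e_\ell\in D$, put $e_\ell$ in $J_2$. Here $w_2(e_\ell)=w(e)$.
- Otherwise, some $i$ has $e_{i-1}\in D$ and $e_i\notin D$. Put $e_i$ in $J_1$ and $e_{i-1}$ in $J_2$. Here $w_1(e_i)+w_2(e_{i-1})=(1-1/\ell)w(e)$.

Each $J_j$ consists of copies of distinct elements of $J$, so it is $j$-independent. By Lemma 2.1(b) and the nonnegativity of the weights,

$$
\begin{aligned}
(1-1/\ell)\,w(J)&\le w_1(J_1)+w_2(J_2)\\
&\le w_1\big(G_1(E\setminus D)\big)+w_2\big(G_2(I\cup D)\big)\\
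&\le w_1(I)+w_2(I).\qquad\blacksquare
\end{aligned}
$$

## 4 A greedy approximation for weighted matroid intersection

The algorithm appears in Figure 1. It maintains a proposal $I$ and a set $D$ of rejected copies. Every iteration adds a new copy to $D$, so there are at most $m$ iterations.

```
reject-and-repair
  D ← ∅,  I ← G₁(E)
  while G₂(I) ≠ I
    // reject
    choose any y ∈ I \ G₂(I), and move y from I to D
    // repair
    for x = y+1, ..., m
      if x ∉ I ∪ D and I + x is 1-independent
        I ← I + x, and exit the for loop
  return the elements of 𝒩 that have a copy in I
```

Figure 1: The algorithm `reject-and-repair`.

**THEOREM 4.1.** *Suppose that $w\ge0$ and that $\mathcal M_1$ has rank $r\ge1$. Then* `reject-and-repair` *returns a set $S\in\mathcal I_1\cap\mathcal I_2$ with $w(S)\ge(1-1/\ell)w(J)$ for all $J\in\mathcal I_1\cap\mathcal I_2$. Once the copies are sorted by $w_1$, it uses $O(nr\ell)$ independence queries and arithmetic operations.*

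### 4.1 Correctness

**LEMMA 4.1.** *Whenever the condition of the while loop is tested,*

*(a) $I=G_1(E\setminus D)$, and*

*(b) $G_2(I\cup D)\subseteq I$.*

*Proof.* (a) This holds initially. For the inductive step, consider $I$ and $D$ just after $y$ is moved, and let $B=G_1(E\setminus D)$. By Lemma 2.2(b), either $B=I$, or $B=I+x$ for some $x\notin I$ with $x>y$.

In the first case $I$ is a base of $E\setminus D$, so the scan adds nothing. In the second case, every copy $z<x$ outside $I\cup D$ is spanned by the members of $B$ before $z$, all of which lie in $I$. The scan therefore passes over these copies and adds $x$.

(b) Let $y\in D$, and let $I'$ be the proposal from which $y$ was rejected, so that $y\in I'\setminus G_2(I')$. The set $I\cup D$ never loses a member, so $I'\subseteq I\cup D$. Lemma 2.2(a) now gives $y\notin G_2(I\cup D)$. ■

At termination, $I$ is 1-independent by Lemma 4.1(a), and 2-independent because $I=G_2(I)$. Hence the returned set $S$ lies in $\mathcal I_1\cap\mathcal I_2$ and has weight $w_1(I)+w_2(I)$. Lemmas 4.1 and 3.1 give the approximation ratio in Theorem 4.1.

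### 4.2 Efficiency

**LEMMA 4.2.** *Over the whole algorithm, the for loop takes at most $rm$ steps.*

*Proof.* Let $\Phi=\sum_{z\in I}(m-z)$. This quantity starts at no more than $rm$ and is never negative. An iteration that replaces $y$ by $x$ takes $x-y$ steps and lowers $\Phi$ by $x-y$. An iteration that finds no replacement takes $m-y$ steps and lowers $\Phi$ by $m-y$. ■

We keep flags for the members of $I$ and $D$, and for the elements that have a copy in $I$. A step of the for loop then costs $O(1)$ operations and at most one query. So does each of the $m$ steps that compute $G_1(E)$.

We also keep $I$ in a list sorted in the order used by $G_2$. Since $|I|\le r$, updating this list or computing $G_2(I)$ costs $O(r)$ operations and queries, and each is done $O(m)$ times. The total cost is $O(rm)=O(nr\ell)$, which completes the proof of Theorem 4.1.

### 4.3 Removing the dependency on $r$ and the cost of sorting

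Two standard preprocessing steps remain: truncation, which is also used in [HK26, Ter26], and rounding.

*Proof of Theorem 1.1.* Discard every element $e$ with $w(e)\le0$ or $\{e\}\notin\mathcal I_1\cap\mathcal I_2$. This takes $O(n)$ queries, preserves the optimum, and does not increase $n$ or $k$. If no element remains, return $\emptyset$.

*Truncation.* Find a maximal common independent set $X$ in one scan, with $O(n)$ queries. Every element is spanned by $X$ in $\mathcal M_1$ or in $\mathcal M_2$. A common independent set has at most $|X|$ elements in each of these two spans, so its size is at most $2|X|$. We may therefore declare all larger sets dependent in $\mathcal M_1$. The result is a matroid of rank $r\le2|X|\le2k$, and $\mathcal I_1\cap\mathcal I_2$ is unchanged.

*Rounding.* Let $\ell=\lceil2/\epsilon\rceil$, $W=\max_e w(e)$ and $\delta=W/(n\ell)$. Run the algorithm on the weights $w'(e)=\lfloor w(e)/\delta\rfloor$. The copies must be sorted by the keys $(\ell-i)w'(e)$, which are integers between $0$ and $n\ell^2<m^2$. Two passes of radix sort in base $m$ do this with $O(m)$ operations. By Theorem 4.1, the total cost is $O(nr\ell)=O(nk/\epsilon)$.

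Let $S$ be the output, and let $J$ be optimal for $w$. Every singleton is feasible, so $n\delta=W/\ell\le w(J)/\ell$. Therefore

$$
\begin{aligned}
w(S)\ge\delta\,w'(S)&\ge(1-1/\ell)\,\delta\,w'(J)\\
&\ge(1-1/\ell)\big(w(J)-n\delta\big)\\
&\ge(1-1/\ell)^2\,w(J)\ \ge\ (1-\epsilon)\,w(J).\qquad\blacksquare
\end{aligned}
$$
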